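# A Short Proof that Read-Once DNF Is Learnable under Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kearns, Li and Valiant proved that μDNF, the class of DNF formulae with no repeated variable, is learnable by μDNF in polynomial time when the positive and the negative examples are each uniformly distributed. We give a short proof of this theorem. The algorithm subtracts the first and second moments of the negative examples from those of the positive examples. The signs of these differences determine the target formula, and their sizes bound the cost of omitting a monomial. The analysis consists of one exact calculation and Hoeffding's inequality, with no distinction between long and short monomials or between monotone and non-monotone targets. With $O((n/\epsilon)^2\log(n/\delta))$ examples, and with probability greater than $1-\delta$, the hypothesis rejects every negative example and all but an $\epsilon$ fraction of the positive examples are accepted.

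**Key words:** Machine Learning, Read-Once Formulae, Uniform Distribution.

## 1 Introduction

We consider the problem of learning a μDNF formula from uniformly distributed positive and negative examples. Our aim is to explain as directly as possible why it can be solved in polynomial time.

The result is Theorem 16 of Kearns, Li and Valiant [KLV94], whose paper grew out of joint work with Pitt [KLPV87]. That paper has several independent results. We take this one as its main theorem, since it is the principal algorithmic result and has the longest proof.

The model is the two-oracle form of Valiant's model [V84], in which the error must be small on the positive and on the negative examples separately. Either kind may make up an exponentially small part of the cube. For this reason the proof in [KLV94] builds two learning algorithms. One uses positive examples and works when the significant monomials are all long. The other uses negative examples and works when one of them is short. A test of the first hypothesis chooses between them.

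In Section 3 we replace this construction by a single rule. Regard each literal as a $\pm1$-valued function, and say that a function *favors the positives* if its mean is larger on positive examples than on negative ones. Then:

- A literal occurs in the target exactly when it favors the positives.
- Two distinct literals of the target share a monomial exactly when their product favors the positives.

In both cases the margin is at least the fraction of positive examples that satisfy the monomial concerned. Hence a monomial that is hard to detect is also safe to omit. Section 4 compares the resulting proof with the original one.

Several ingredients come from earlier work. The plan of testing single variables and then pairs is from [KLV94], as is the observation that different monomials are independent on negative examples. Our statistics are rescaled Fourier coefficients of degrees one and two, and their computation is essentially the standard one for the Tribes function [O14, Section 4.2]. Verbeurgt [V98] constructs terms from their Fourier coefficients, for classes that generalize monotone μDNF. Of the later algorithms, his is the closest in spirit to ours. Jackson, Lee, Servedio and Wan [JLSW08] use Fourier coefficients to detect variables that occur together in a random monotone DNF. Schapire [S94] uses low-order statistics to recover the gates of general read-once formulae under product distributions. What we contribute is the use of the difference between the two oracles' moments, with two thresholds, to obtain the whole theorem in one case.

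Other related algorithms are the greedy method of Pagallo and Haussler for μDNF [PH89] and the algorithm of Hancock and Mansour for monotone read-$k$ DNF [HM91]. A guarantee of small error over the whole cube, as in [S94], does not by itself give the theorem considered here. If the target is a single long monomial, the constant 0 meets that guarantee and misclassifies every positive example. De, Diakonikolas and Servedio [DDS15] do measure error relative to the set of positive examples, and they handle general DNF, but in quasipolynomial time.

We know of no simpler proof of the theorem than the one below. Our line-by-line comparison is with [KLV94]. The descriptions of [PH89, HM91, S94, V98, JLSW08] rest on abstracts or on recollection. The proof uses no result from any of these papers.

## 2 Definitions and Notation

### 2.1 The representation class

**Literals and monomials.** A *literal* is one of the variables $x_1,\dots,x_n$ or its negation. For a literal $a$ and $v\in\{0,1\}^n$, put $\chi_a(v)=1$ if $v$ satisfies $a$, and $\chi_a(v)=-1$ otherwise. A *monomial* $m$ is a conjunction of literals. We identify it with its set of literals and write $|m|$ for their number.

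**μDNF.** A μDNF formula is a disjunction of monomials in which no variable appears twice, negated or not. For any formula $f$, the sets of satisfying and falsifying assignments are $pos(f)$ and $neg(f)$.

### 2.2 Learning under uniform distributions

**Target distributions.** For a target $f$, let $D^+$ and $D^-$ be the uniform distributions on $pos(f)$ and $neg(f)$. The oracles POS and NEG return independent draws from them. For both distributions to exist, $f$ must be nonconstant. Thus $f$ has between 1 and $n$ monomials, none of them empty. We write $\mathbf E^+$ and $\mathbf E^-$ for expectations under $D^+$ and $D^-$.

**Learnability.** The two errors of a hypothesis $h$ are
$$e^+(h)=D^+(neg(h)),\qquad e^-(h)=D^-(pos(h)).$$
The learner is given $n$ and $0<\epsilon,\delta<1$. It must output a μDNF formula $h$ that, with probability greater than $1-\delta$, has both errors less than $\epsilon$. Its running time must be polynomial in $n$, $1/\epsilon$ and $1/\delta$.

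**Gaps.** The *gap* of a function $\varphi:\{0,1\}^n\to\{-1,1\}$ is
$$\Delta(\varphi)=\mathbf E^+(\varphi)-\mathbf E^-(\varphi).$$
For distinct literals $a,b$ we abbreviate $\Delta(\chi_a)$ to $\Delta(a)$ and $\Delta(\chi_a\chi_b)$ to $\Delta(a,b)$.

**Hoeffding's inequality.** The following is the only outside result we use.

**Fact H** [H63]. The average of $N$ independent, identically distributed random variables with values in $[-2,2]$ differs from its expectation by $\gamma>0$ or more with probability at most $2e^{-N\gamma^2/8}$.

## 3 Learning μDNF in Polynomial Time

**Theorem 1** *When $D^+$ and $D^-$ are uniform, μDNF is learnable by μDNF in polynomial time. The algorithm uses $O((n/\epsilon)^2\log(2n/\delta))$ examples. With probability greater than $1-\delta$, its hypothesis $h$ is a disjunction of monomials of the target, and satisfies $e^-(h)=0$ and $e^+(h)<\epsilon$.*

**Proof:** Put $\gamma=\epsilon/(4n)$ and $N=\lceil 8\gamma^{-2}\ln(8n^2/\delta)\rceil$. We state the algorithm and then analyze its steps in order.

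**Algorithm A:**

**Step 1.** Draw $u_1,\dots,u_N$ from POS and $v_1,\dots,v_N$ from NEG. Estimate all the gaps $\Delta(a)$ and $\Delta(a,b)$, using
$$\hat\Delta(\varphi)=\frac1N\sum_{i=1}^N\bigl(\varphi(u_i)-\varphi(v_i)\bigr).$$

**Step 2.** Call a literal $a$ a *seed* if $\hat\Delta(a)\ge3\gamma$. For each seed $a$, form the monomial
$$M_a=\{a\}\cup\{\,b\ne a:\ \hat\Delta(b)\ge\gamma\ \text{ and }\ \hat\Delta(a,b)\ge\gamma\,\}.$$

**Step 3.** Output the disjunction $h$ of the distinct monomials $M_a$. (If this is not a μDNF formula, output $x_1$ instead.)

The algorithm draws $2N$ examples and performs $O(n^2N)$ arithmetic operations.

Let $f$ be the target and let $p=|pos(f)|/2^n$. Define the *weight* of a monomial $m$ of $f$ by
$$w_m=\frac{1}{p\,(2^{|m|}-1)}.$$
Since $pos(m)\subseteq pos(f)$, we have
$$D^+(pos(m))=\frac{1}{p\,2^{|m|}}\le w_m. \tag{1}$$

**Lemma 2** *Let $a$ and $b$ be distinct literals.*

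*(i) If $a$ lies in a monomial $m$ of $f$, then $\Delta(a)=w_m$. If $b$ also lies in $m$, then $\Delta(a,b)=w_m$.*

*(ii) If $a$ lies in no monomial of $f$, then $\Delta(a)\le0$.*

*(iii) If $a$ and $b$ lie in different monomials of $f$, then $\Delta(a,b)\le0$.*

**Proof:** Each function $\varphi$ in question is $\chi_a$, or is $\chi_a\chi_b$ with $a$ and $b$ on different variables. It therefore has mean zero on the whole cube, so $p\,\mathbf E^+(\varphi)+(1-p)\,\mathbf E^-(\varphi)=0$. Equivalently,
$$\Delta(\varphi)=-\mathbf E^-(\varphi)/p. \tag{2}$$

A negative example is one that falsifies each monomial, and the monomials use disjoint blocks of variables. So under $D^-$ the blocks are independent, and the block of $m$ is uniform over the $2^{|m|}-1$ assignments that falsify $m$. Unused variables are uniform.

In (i), $\varphi$ sums to 0 over all assignments to the block of $m$, and equals 1 on the one assignment that is excluded. Hence
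$$\mathbf E^-(\varphi)=-\frac1{2^{|m|}-1}, \tag{3}$$
and Equation 2 gives $\Delta(\varphi)=w_m$.

In (ii), either the variable of $a$ is unused and $\mathbf E^-(\chi_a)=0$, or the negation of $a$ lies in a monomial and $\mathbf E^-(\chi_a)>0$ by Equation 3. In (iii), independence and Equation 3 give $\mathbf E^-(\chi_a\chi_b)=\mathbf E^-(\chi_a)\,\mathbf E^-(\chi_b)>0$. Both claims now follow from Equation 2. □ (Lemma 2)

**Analysis of Step 1.** There are $2n+\binom{2n}{2}\le3n^2$ estimates. By Fact H, the probability that any of them errs by $\gamma$ or more is at most $6n^2e^{-N\gamma^2/8}<\delta$. From here on, assume that every estimate errs by less than $\gamma$.

**Analysis of Step 2.** Let $a$ be a seed. Then $\Delta(a)>2\gamma$, so by Lemma 2 it lies in a monomial $m$ of $f$ with $w_m>2\gamma$. Consider any literal $b\neq a$.

- If $b\in m$, then $\Delta(b)=\Delta(a,b)=w_m>2\gamma$ by (i). Both estimates exceed $\gamma$, so $b\in M_a$.
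- If $b\notin m$, then $\Delta(b)\le0$ or $\Delta(a,b)\le0$, by (ii) or (iii). The corresponding estimate is less than $\gamma$, so $b\notin M_a$.

Thus $M_a=m$.

**Analysis of Step 3.** We have shown that $h$ consists of exactly those monomials of $f$ that contain a seed. It is therefore a μDNF formula with $e^-(h)=0$. If a monomial $m$ is omitted, then any $a\in m$ has $\hat\Delta(a)<3\gamma$, so $w_m=\Delta(a)<4\gamma$. A positive example rejected by $h$ satisfies an omitted monomial, and there are at most $n$ of these. By Equation 1,
$$e^+(h)\le\sum_{m\text{ omitted}}w_m<4\gamma n=\epsilon. \tag{4}$$
This proves Theorem 1. □

It is noted in [KLV94] that the hypothesis need have no more terms than the target. Our proof gives this as well, with a sample size that is only logarithmic in $n$ when the number of terms is bounded.

**Corollary 3** *Suppose that $D^+$ and $D^-$ are uniform, and that the learner is given an upper bound $k$ on the number of terms. Then $k$-term μDNF is learnable by $k$-term μDNF in polynomial time from $O((k/\epsilon)^2\log(2n/\delta))$ examples.*

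**Proof:** We may assume $k\le n$. Run Algorithm A with $\gamma=\epsilon/(4k)$, and output $x_1$ if the result has more than $k$ terms. The analysis is unchanged, except that the sum in Equation 4 has at most $k$ terms. □

## 4 Comparison with the Original Proof

Equation 2 shows where the two cases of [KLV94] come from. Let $\varphi$ be a literal of a monomial $m$ of the target, or the product of two distinct literals of $m$. Then
$$\mathbf E^+(\varphi)=(1-p)\,w_m,\qquad \mathbf E^-(\varphi)=-p\,w_m.$$
On positive examples alone, the signal fades as $p$ approaches 1. On negative examples alone, it fades as $p$ approaches 0. The difference is $w_m$ for every $p$, and the algorithm never needs to know or estimate $p$.

The following parts of the original argument thereby become unnecessary.

1. **The division by length.** There is no cutoff on the length of monomials, no second learning algorithm, and no test of an intermediate hypothesis.

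2. **The approximate analysis of $D^+$.** Equations 7 and 8 and Lemmas 17 and 18 of [KLV94] carry error terms for examples that satisfy several monomials. Here Equation 2 transfers the calculation to $D^-$, where it is exact. Lemma 2 does the work of those estimates and of Lemmas 19–21 of that paper.

3. **The comparison with predicted values.** Each pair test in [KLV94] distinguishes between two expressions in the single-variable probabilities. Here the gap of a pair of target literals is either the weight of their common monomial or is negative, so a fixed threshold suffices.

4. **The treatment of partly detected monomials.** The original algorithm may pick up some of the variables of an insignificant monomial. Here the distance between the thresholds $\gamma$ and $3\gamma$ ensures that each monomial is found whole or not at all.

5. **The extension from monotone targets.** The original proof is written for monotone formulae, and the general case is described as a modification. Part (ii) of Lemma 2 covers negated variables directly.

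## 5 Concluding Remarks

Equation 2 holds for every nonconstant Boolean function. The read-once assumption supplies the product structure of $neg(f)$, which fixes the signs of the gaps. When variables may repeat, two literals can be correlated through several monomials at once, and Lemma 2 no longer applies.

We have not tried to minimize the sample size. It would be interesting to know whether an equally simple algorithm can avoid the quadratic dependence on $n/\epsilon$.
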